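# A Cube-Root Threshold for Improving Energy-Based Column Selection and CUR With Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Sampling columns by their energies gives relative-error column and CUR approximations, but the number of columns grows with a condition number. We determine how far this number can be reduced by any adaptive randomized algorithm that accesses the matrix only through $q$ matrix–vector products. Fix the accuracy, let $k$ be the target rank, and suppose that $\|A_k\|_F^2/\sigma_k^2\le s$. For $\operatorname{polylog}s\le q\le k/\operatorname{polylog}s$, the optimal worst-case number of columns is
$$k+s\min\{1,\ k/q^3\},$$
up to factors polylogarithmic in $s$. Thus energy sampling is essentially optimal until the budget reaches $k^{1/3}$ products, after which the condition-number term decreases cubically. We also show that the $O(\tau^2)$ column bound of Xu, Zhao and Zhang, where $\tau=\|A_k\|_F\|A_k^+\|_F$, is optimal up to a constant among all algorithms using at most $k^{1/3}/\operatorname{polylog}\tau$ products, provided that $k$ and $\tau/k$ exceed a constant.

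**INDEX TERMS** Column selection, CUR decomposition, energy sampling, matrix–vector complexity, lower bound.

## I. INTRODUCTION

A CUR decomposition approximates a matrix using some of its own columns and rows. Two costs compete in its construction: the work spent deciding which columns to keep, and the number of columns kept.

Leverage score sampling [3] and its successors [4], [5] keep a number of columns that depends only on the target rank $k$ and the accuracy. They start from an exact or approximate rank-$k$ singular value decomposition (SVD), which takes at least $k$ matrix–vector products. Energy sampling [2] needs only the squared column norms, which can be estimated from logarithmically many products. Xu, Zhao and Zhang [1] showed that it also gives relative error, using $O(\tau^2)$ columns at fixed accuracy, where $\tau=\|A_k\|_F\|A_k^+\|_F$. They proposed it as a way to balance the cost of the sampling probabilities against the quality of the approximation.

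Since $\tau^2$ can be much larger than $k$, two questions arise. (1) Can a somewhat more expensive rule use substantially fewer columns? (2) What is the best tradeoff for budgets below the cost of an SVD?

We answer both questions, at fixed accuracy and up to logarithmic factors, when the matrix is accessed only through products with it and its transpose. No improvement is possible with fewer than about $k^{1/3}$ products. Between this threshold and about $k$ products, the best possible saving in the condition-number term is a factor $q^3/k$. The lower bound is the main contribution. It allows arbitrary adaptivity and unlimited computation between products, and it applies even to very coarse relative-error guarantees.

Section II specifies the model, and Section III reviews earlier work. Section IV states the results, which Section V compares. The proofs are in the Appendix.

## II. NOTATION

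For $A\in\mathbb R^{m\times n}$, we write $A^{(j)}$ for column $j$, $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values, $A_k$ for a best rank-$k$ approximation, and $A^+$ for the pseudoinverse. The norm $\|\cdot\|$ is Euclidean or spectral. If $\sigma_k>0$, put
$$s_k(A)=\|A_k\|_F^2/\sigma_k^2,\qquad \tau_k^2(A)=\|A_k\|_F^2\|A_k^+\|_F^2 .$$
Then $k\le s_k\le\tau_k^2$ and $\tau_k^2\ge k^2$.

Logarithms are to base 2, and $\lesssim$ hides a constant factor. A *Gaussian* vector or matrix has independent $N(0,1)$ entries. A *Haar frame* is a uniformly random matrix with orthonormal columns.

*Definition 1 (Selector):* A $(q,c)$-*selector* is a randomized algorithm that, on every input, makes at most $q$ adaptive exact queries $x\mapsto Ax$ or $y\mapsto A^Ty$ and returns at most $c$ column indices. It may know the dimensions and the parameters of the input class. The selected columns form the matrix $C$.

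Inspecting a row or column before the selection is final costs one product. Drawing indices from computed probabilities is free. Since $\|A-CUR\|_F\ge\|A-CC^+A\|_F$, a lower bound for selectors applies to CUR however $U$ and $R$ are obtained afterwards.

## III. RELATED WORK

### A. ENERGY AND LEVERAGE SAMPLING

*Lemma 2 (Energy Sampling [1, Theorem 6]):* Draw $O(\tau_k^2(A)\epsilon^{-2}\log(1/\delta))$ columns independently with probabilities proportional to $\|A_k^{(j)}\|^2$. With probability at least $1-\delta$,
$$\|A-CC^+A\|_F\le(1+\epsilon)\|A-A_k\|_F. \tag{1}$$

The algorithms in [1] use the energies of $A$ itself. The rank-$k$ leverage score of column $j$ is at most $\|A_k^{(j)}\|^2/\sigma_k^2$, so the usual analysis of leverage sampling [3] also gives $O(s_k\log k)$ columns at fixed accuracy. Hamm and Huang [6] studied energy sampling for exact CUR.

Our upper bound combines known tools: ridge leverage scores [7], estimation of scores by random probes and linear solves [8], and conjugate gradients (CG) in the presence of outlying eigenvalues [9].

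### B. MATRIX–VECTOR LOWER BOUNDS

Braverman et al. [10] obtained lower bounds for regression by showing that adaptive queries leave a fresh random block inside a Wishart matrix. We use this conditioning idea. Rank testing was studied in [11], [12]. Zhang et al. [13] used a Wishart matrix with a large null space to determine the query complexity of low-rank approximation. Dereziński, Epperly and Meyer [14] proved optimal lower bounds for linear systems through polynomial approximation, in dimension at least of order $q^6$.

These results do not bound the length of a list of columns, since a selector may return many indices without learning a rank-$k$ subspace or solving a system. Our instance must also remain hard when $q$ is nearly $k$. We know of no earlier lower bound that gives this tradeoff. The bidiagonal part of our instance resembles the chains used in first-order optimization [15].

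### C. STANDARD ESTIMATES

*Lemma 3:* Let $S$ be an $i\times j$ Gaussian matrix with $i\le j$.

(a) [16] The determinant $\det(SS^T)$ is a product of independent variables $\chi^2_{j-i+1},\dots,\chi^2_j$. For a fixed unit vector $x$, $\|S^+x\|^{-2}\sim\chi^2_{j-i+1}$. The square of an $N(a,1)$ variable has the law $\chi^2_{1+2\kappa}$, where $\kappa$ is Poisson with mean $a^2/2$.

(b) Each of $\chi_j^2\ge j/2$ and $\chi_j^2\le2j$ fails with probability at most $e^{-j/16}$. Each of $\|S\|\le\sqrt j+\sqrt i+x$ and $\sigma_i(S)\ge\sqrt j-\sqrt i-x$ fails with probability at most $e^{-x^2/2}$ [17].

(c) If $i=j$, then $\mathbb P(\|S^{-1}\|\ge x)\le2.35\sqrt j/x$ [18]. If $j-i=\nu\ge4$, then $\mathbb P(\|S^+\|\ge\sqrt j)\le(e/(\nu+1))^\nu$ [19, Proposition 10.4].

(d) [20] If $V$ is an $l\times\nu$ Haar frame and $\Psi\succ0$, then $\mathbb E\det(V^T\Psi V)^{-l/2}=(\det\Psi)^{-\nu/2}$.

(e) [21] Suppose that a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $a$, has mean at least $\lambda I$. For $0<x<1$, its least eigenvalue is below $(1-x)\lambda$ with probability at most $ke^{-x^2\lambda/(2a)}$.

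## IV. MAIN RESULT

### A. A LOWER BOUND FOR ALL SELECTORS

*Theorem 4 (Lower Bound):* There is an absolute constant $K_0$ with the following property. Let $s\ge k\ge2$ and $1\le q\le k/(K_0\log^4s)$, and put
$$\theta=\min\Big\{1,\ \frac{k}{q^3\log^{15}s}\Big\}.$$
Suppose that a $(q,c)$-selector achieves
$$\|A-CC^+A\|_F\le s\,\|A-A_k\|_F \tag{2}$$
with probability at least $2/3$ on every matrix with $s_k(A)\le s$. Then
$$c\gtrsim k+\theta s .$$
If $\theta s\ge K_0k^2$, this remains true when (2) is required only for matrices with $\tau_k^2(A)\le s$.

*Remark 5:* The hard matrix has one indispensable column and contains a nearly singular Gaussian block of order about $q$. A selector cannot reliably distinguish this block from an ordinary Gaussian block. With an ordinary block, we can append Poisson numbers of copies of certain singular values so that the special column becomes *exactly exchangeable* with the others. A short bidiagonal chain ensures that only $O(\log k)$ distinct values need to be copied. The appended block then has an $O(\log^2s)$-bit description, which permits a union bound.

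### B. MATCHING COLUMN SELECTION AND CUR ALGORITHMS

In this subsection $\epsilon\in(0,1]$ is fixed, and constants may depend on it.

**Algorithm 1** Column Selection via Regularized Energies

1. **Input:** access to $A$, parameters $s\ge k\ge2$, and an integer $1\le b\le s$.
2. Let $\hat f$ be the average of $\|Ag\|^2$ over 800 Gaussian vectors $g$.
3. For each $\mu=2^i\hat f/b^3$, $i=0,\dots,\lceil3\log b\rceil$, perform Steps 4 and 5.
4. For $O(\log s)$ independent Gaussian pairs $(g,g')$, run $O(b\log s)$ CG steps from zero on $(A^TA+\mu I)x=A^T(Ag+\sqrt\mu\,g')$. Let $\hat\ell_j$ be the average squared $j$th entry of the outputs.
5. Draw $c_0=O\big((k+s\min\{1,k/b^3\})\log k\big)$ indices independently with probabilities $p_j\propto\hat\ell_j$.
6. **Return** all indices drawn.

*Theorem 6 (Upper Bound):* Algorithm 1 uses $O(b\log^3s)$ products and returns
$$O\big((k+s\min\{1,k/b^3\})\log^2s\big)$$
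columns. Let $s_k(A)\le s$. Obtain $C$ from $A$ and $R^T$ from $A^T$ by this algorithm, and put $U=C^+AR^+$. With probability at least $0.9$,
$$\|A-CC^+A\|_F\le\|A-CUR\|_F\le(1+\epsilon)\|A-A_k\|_F .$$

Below the threshold, the parameter used in [1] gives an answer that is sharp up to a constant.

*Theorem 7 (Optimality of Energy Sampling):* There is a constant $K$ with the following property. Let $k\ge K$, $s\ge Kk^2$, and
$$K\log s\le q\le k^{1/3}/\log^5s .$$
The least $c$ for which a $(q,c)$-selector achieves (1) with probability at least $2/3$ whenever $\tau_k^2(A)\le s$ is $\Theta(s)$. Sampling by estimated column energies attains this order.

## V. COMPARISON OF BOUNDS

Table 1 combines Theorems 4 and 6. Its entries hold at fixed accuracy and up to factors polylogarithmic in $s$.

**TABLE 1.** Worst-case column counts for $s_k(A)\le s$.

| Products $q$ | Columns necessary and sufficient | Attained by |
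|---|---|---|
| $\operatorname{polylog}s$ to $k^{1/3}$ | $s$ | Energy sampling |
| $k^{1/3}$ to $k/\operatorname{polylog}s$ | $k+sk/q^3$ | Algorithm 1 |

For example, let $s=k^4$. About $k^4$ columns are needed with $k^{1/3}$ products, $k^3$ with $k^{2/3}$ products, and $k^2$ with nearly $k$ products.

Since $s_k\le\tau_k^2$, Theorem 6 also shows that the exponent $1/3$ in Theorem 7 cannot be increased.

## VI. CONCLUSION

We have determined, up to logarithmic factors, the tradeoff between matrix–vector products and selected columns below the cost of a rank-$k$ SVD. The results are asymptotic, and the constants and logarithmic powers have not been optimized. The lower bound covers energies estimated from products. It does not cover algorithms that also receive exact energies or individual entries for free. The optimal dependence on $\epsilon$ remains open.

## APPENDIX: PROOFS

### A. HIDING A NULL SPACE

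Let $G$ be an $N\times N$ Gaussian matrix and $W$ an independent $N\times\nu$ Haar frame. For $0\le\eta<1$, put
$$G_\eta=(I-(1-\eta)WW^T)G .$$

*Lemma 8:* Let $\nu$ be even and $r+\nu<N$. Suppose that a randomized algorithm making at most $r$ two-sided products accepts $G$ with probability $p$ and $G_\eta$ with probability $p_\eta$. Then
$$p^2\le\exp\Big(\frac{r\nu^2}{2(N-r-\nu)}\Big)\liminf_{\eta\downarrow0}p_\eta .$$

*Proof:* After each query $G^Ty$, also query $G(G^Ty)$. Add further queries until the span $\mathcal R$ of the vectors multiplied by $G$ has dimension exactly $r$. Let $\mathcal L$ be the span of the vectors multiplied by $G^T$, so that $G^T\mathcal L\subseteq\mathcal R$. Include the random seed in the transcript, and put $l=N-r$.

Work under the Gaussian law. Each reply is a linear function of $G$ chosen from the past. Hence, given the transcript, the block of $G$ from $\mathcal R^\perp$ to $\mathcal L^\perp$ is still Gaussian, and the other blocks are known. Choose orthonormal bases that begin with bases of $\mathcal R$ on the right and $G\mathcal R$ on the left. In these bases $G$ has the conditional law
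$$\left[\begin{pmatrix}F\\0\end{pmatrix},\ \Phi G'\right].$$
Here $F$ is a known $r\times r$ matrix, $\Phi$ projects onto $\mathcal L^\perp$, and $G'$ is $N\times l$ Gaussian.

Let $\Psi$ be the trailing $l\times l$ block of $\Phi$. Both $F$ and $\Psi$ are invertible almost surely, because $G$ is. Put $\Delta=|\det F|(\det\Psi)^{1/2}$. Then $|\det G|=\Delta|\det S|$, where $S$ is an $l\times l$ Gaussian matrix independent of the transcript. By Lemma 3(a),
$$\mathbb E\Delta^\nu=\prod_{j=l+1}^N\mathbb E\chi_j^\nu . \tag{3}$$

Define $\omega>0$ by $\omega^{-2}=\eta^{-2}-1$. Given $W$, the density of $G_\eta$ relative to the Gaussian law is $\eta^{-\nu N}\exp(-\|W^TG\|_F^2/(2\omega^2))$. Taking its conditional expectation, the likelihood ratio of the transcript is
$$\Lambda_\eta=\eta^{-\nu N}\,\mathbb E_W\Big[e^{-\|W_1^TF\|_F^2/(2\omega^2)}\det(I+\omega^{-2}W^T\Phi W)^{-l/2}\Big],$$
where $W_1$ consists of the first $r$ rows of $W$.

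Write $W=V(V^TV)^{-1/2}$, where $V$ is Gaussian with row blocks $V_1,V_2$ of heights $r,l$. Substitute $V_1=\omega\Xi$ in the integral. The substitution and the determinant contribute $\omega^{r\nu}$ and $\omega^{l\nu}$, and $(\omega/\eta)^{\nu N}\to1$. Fatou's lemma gives
$$\liminf_{\eta\downarrow0}\Lambda_\eta\ge\mathbb E_{V_2}\left[\Big(\frac{\det V_2^TV_2}{\det V_2^T\Psi V_2}\Big)^{l/2}\int e^{-\frac12\|F^T\Xi(V_2^TV_2)^{-1/2}\|_F^2}\frac{d\Xi}{(2\pi)^{r\nu/2}}\right].$$
The inner integral equals $|\det F|^{-\nu}\det(V_2^TV_2)^{r/2}$. The Haar frame $V_2(V_2^TV_2)^{-1/2}$ is independent of $V_2^TV_2$. By Lemma 3(a),(d), the right side is therefore $\Lambda:=\gamma\Delta^{-\nu}$, where
$$\gamma=\prod_{j=l-\nu+1}^l\mathbb E\chi_j^r=\prod_{j=l+1}^N\mathbb E\chi_{j-\nu}^\nu .$$
The last equality follows by cancellation from $\mathbb E\chi_j^a=2^{a/2}\Gamma((j+a)/2)/\Gamma(j/2)$.

Since $\mathbb E\chi_j^\nu=j(j+2)\cdots(j+\nu-2)$, equation (3) yields
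$$\mathbb E\Lambda^{-1}\le\prod_{j=l+1}^N\Big(\frac j{j-\nu}\Big)^{\nu/2}\le\exp\Big(\frac{r\nu^2}{2(l-\nu)}\Big).$$
Finally, $p^2\le\mathbb E\Lambda^{-1}\cdot\mathbb E[\Lambda\mathbf 1_{\rm accept}]$ by Cauchy–Schwarz, and $\mathbb E[\Lambda\mathbf 1_{\rm accept}]\le\liminf p_\eta$ by Fatou's lemma. ∎

### B. THE HARD MATRICES

Under the hypotheses of Theorem 4, set
$$L=\lceil\log k\rceil,\quad\nu=800\lceil\log s\rceil^2,\quad r=\nu q+1,\quad N=22r\nu,$$
$$\rho=L^{-3/2}/4,\quad t=\rho\sqrt k/10,\quad d=k-1+\nu,\quad\delta=s^{-3}.$$
Let $n=\lfloor\alpha\theta s\rfloor$ and $m=16n$, where $\alpha\le1$ is a small absolute constant fixed in Lemma 10. We choose $K_0$ last, and large enough that $N+L\le k/2$, $t\ge1$ and $k\ge1000$. In particular, $d\le2k$.

The input $I_k$ forces $c\ge k$, which proves the theorem if $n<100k$. We therefore assume $n\ge100k$.

Let $P$ be the $L\times L$ lower bidiagonal matrix with $P_{jj}=1$ and $P_{j+1,j}=-(j+1)/j$. Its inverse has entries $i/j$ for $i\ge j$. With $w=(1,1/2,\dots,1/L)^T$,
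$$\|P\|\le3,\qquad\|P^{-1}\|^2\le2L^3,\qquad\|w\|^2\le2,\qquad w^TP=e_L^T/L. \tag{4}$$
For any $N\times N$ matrix $G$, put $X=2000\sqrt N\,G$, $g=\sqrt N\,e_1\in\mathbb R^N$, and
$$Y=\begin{pmatrix}P&0\\-ge_L^T/L&X\end{pmatrix}.$$
Call $G$ *regular* if $\|X^+\|\le1/6$ and $\|X^+g\|\le1$.

*Lemma 9:* If $G$ is regular, every nonzero singular value of $Y$ is at least $\rho$. If $G$ is also invertible and $Y=\sum_i\sigma_iu_iv_i^T$ is an SVD, then at most $L$ of the $\sigma_i$ are below 6, and
$$\sum_{\sigma_i\ge6}(u_i^Te_1)^2/\sigma_i^2\le4^{-L}. \tag{5}$$

*Proof:* By (4), the matrix
$$Y^-=\begin{pmatrix}P^{-1}&0\\X^+gw^T&X^+\end{pmatrix}$$
satisfies $Y^-Y=\operatorname{diag}(I,X^+X)$, and hence $YY^-Y=Y$. Thus $Y^+=(Y^+Y)Y^-(YY^+)$, and
$$\|Y^+\|\le\|Y^-\|\le\sqrt{2L^3}+\sqrt2+1/6\le1/\rho .$$

If $G$ is invertible, then $\|Yy\|\ge6\|y\|$ on the span of the last $N$ coordinate vectors. This proves the count.

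On vectors supported on the first $j\le L-1$ coordinates, $YY^T$ acts as $PP^T$ and extends the support by at most one coordinate. Therefore
$$\sum_i\sigma_i^{2L-2}(u_i^Te_1)^2=e_1^T(PP^T)^{L-1}e_1\le9^{L-1}.$$
Dividing by $6^{2L}$ gives (5). ∎

For a positive diagonal matrix $D$ of order at most $k/2$, possibly empty, define
$$B=\operatorname{diag}(Y,D,\rho I)\in\mathbb R^{d\times d},\qquad M=[\,Bh+te_1,\ BH\,],$$
$$A(G,D)=OM\Pi+\delta Z\in\mathbb R^{m\times n}. \tag{6}$$
The following ingredients are independent of each other and of $G$:

- $h=(h_Y,0,h')$ is Gaussian on the first and third blocks of $B$ and zero on the second;
- $H\in\mathbb R^{d\times(n-1)}$ and $Z\in\mathbb R^{m\times n}$ are Gaussian;
- $O$ is an $m\times d$ Haar frame;
- $\Pi$ is a uniform permutation matrix.

Let $J$ be the position to which $\Pi$ moves the first column.

Call $D$ *admissible* if it has order at most $k/2$, satisfies $\|D\|_F\le20t$, and has nonincreasing entries taking at most $L$ distinct values, each a multiple of $s^{-5}$ in $[\rho,7]$. There are at most $(7s^5k)^L\le s^{7L}$ admissible matrices.

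*Lemma 10 (An Indispensable Column):* Fix an admissible $D$ and a sufficiently small $\eta>0$. With probability at least $1-10e^{-\nu/16}$, the matrix $A=A(G_\eta,D)$ satisfies $s_k(A)\le s$, and every selection satisfying (2) contains $J$. If $n\ge k^2$, it also satisfies $\tau_k^2(A)\le s$.

*Proof:* In this proof $X,Y,B,M$ are built from $G_0$. Write $G_0=W_\perp S$, where $W_\perp$ completes $W$ to an orthogonal matrix and $S$ is an independent $(N-\nu)\times N$ Gaussian matrix. Note that $\|W^Tg\|^2$ has the law of $N\chi_\nu^2/(\chi_\nu^2+\chi_{N-\nu}^2)$. By Lemma 3, all of the following hold with the stated probability:
$$\|S^+\|\le\sqrt N,\quad\|S^+W_\perp^Te_1\|\le1,\quad\|W^Tg\|\ge1,\quad\|G\|\le3\sqrt N,$$
$$\|h\|\le\sqrt n,\qquad\sqrt n/2\le\sigma_d(H)\le\|H\|\le2\sqrt n,$$
$$\|Z\|\le6\sqrt n,\qquad\sigma_n((I-OO^T)Z)\ge\sqrt n .$$
Assume these bounds. Then $G_0$ is regular. Hence $B$ has rank $d-\nu=k-1$, and its nonzero singular values are at least $\rho$.

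Put $v=WW^Tg/\|W^Tg\|^2$ and $z=(w,v,0)\in\mathbb R^d$. Since $v^Tg=1$ and $v^TX=0$, (4) gives
$$z^TB=0,\qquad z_1=1,\qquad\|z\|\le2,\qquad z^TM=te_1^T. \tag{7}$$
In particular, $M$ has rank $k$. Let $\Theta$ project onto the range of $B$. By (7), $\|\Theta e_1\|\le\sqrt3/2$. For every $y$,
$$\|M^Ty\|\ge\tfrac12\sqrt n\,\|B^Ty\|\ge5t\sqrt{n/k}\,\|\Theta y\|,$$
$$t|y_1|\le\|M^Ty\|+\|h\|\|B^Ty\|\le3\|M^Ty\|.$$
Thus $10MM^T\succeq t^2(\Theta+e_1e_1^T)$. The $k$th eigenvalue of $\Theta+e_1e_1^T$ is $1-\|\Theta e_1\|>0.1$. Also $\|B\|_F^2\lesssim N^3+t^2$. We conclude that
$$\sigma_k(M)\ge t/10,\quad\sigma_{k-1}(M)\ge5t\sqrt{n/k},\quad\|M\|_F^2\lesssim n(N^3+t^2). \tag{8}$$

Take $\eta$ so small that, under the assumed bounds, replacing $G_0$ by $G_\eta$ changes $M$ by at most $\delta$ in norm. Then $A=OM\Pi+E$ with $\|E\|\le7\delta\sqrt n\le t/20$, and
$$\|A-A_k\|_F\le\|E\|_F\le7\delta n\le7s^{-2}. \tag{9}$$
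We have $N^3/t^2=1600L^3N^3/k\lesssim q^3\log^{15}s/k$. Weyl's inequality and (8) therefore give
$$s_k(A)\lesssim n/\theta,\qquad\tau_k^2(A)\lesssim(n/\theta)(1+k^2/n).$$
A sufficiently small $\alpha$ gives both condition-number claims.

Finally, let $\xi\in\mathbb R^n$ have $\xi_J=1$. Since $(I-OO^T)A=\delta(I-OO^T)Z$, we have $\|A\xi\|\ge\delta\sqrt n\|\xi\|$. By (7),
$$t=(Oz)^T(A-E)\xi\le2\|A\xi\|+14\delta\sqrt n\|\xi\|\le16\|A\xi\|.$$
So column $J$ is at distance at least $1/16>7/s$ from the span of all other columns. By (9), no selection omitting it satisfies (2). ∎

*Lemma 11 (Poisson Padding):* Let $G$ be Gaussian. From $(G,h_Y)$ and auxiliary randomness, one can define an event $\mathcal E$ and a matrix $\hat D$, admissible on $\mathcal E$, with the following property. Every randomized rule that returns a set $\mathcal M$ of at most $n/4$ indices from $A(G,\hat D)$ satisfies
$$\mathbb P(\mathcal E,\ J\notin\mathcal M)>1/2 .$$
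The rule may inspect the entire matrix.

*Proof:* Write $Y=\sum_i\sigma_iu_iv_i^T$. Put $x=tY^{-1}e_1$ and $x_i=v_i^Tx=t\,u_i^Te_1/\sigma_i$. Given $G$, the variables $v_i^T(x+h_Y)$ are independent with laws $N(x_i,1)$. By Lemma 3(a), we can draw integers $\kappa_i$ conditionally on $(G,h_Y)$ so that:

- given $G$, they are independent Poisson variables with means $x_i^2/2$;
- given $(G,\kappa)$, the squares $(v_i^T(x+h_Y))^2$ are independent with laws $\chi^2_{1+2\kappa_i}$.

Let $D$ contain $2\kappa_i$ copies of each $\sigma_i$, in nonincreasing order. Obtain $\hat D$ by rounding its entries up to multiples of $s^{-5}$.

By Lemma 3(a),(c), $G$ is regular with probability at least $0.99$. For regular $G$, the order of $D$ has conditional mean $\|x\|^2\le t^2/\rho^2=k/100$, and $\|D\|_F^2$ has conditional mean $t^2$. By (5), the expected number of entries of $D$ that are at least 6 is at most $t^24^{-L}\le1/k$.

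Let $\mathcal E$ be the event that $G$ is regular, $D$ has order at most $k/2$, $\|D\|_F\le10t$, and all entries of $D$ are below 6. It depends only on $(G,\kappa)$, and Markov's inequality gives $\mathbb P(\mathcal E)\ge0.95$. Rounding at most doubles each entry, so Lemma 9 shows that $\hat D$ is admissible on $\mathcal E$.

Condition on $(G,\kappa)$ in $\mathcal E$, and first use the unrounded $D$ in (6). The first column of $M$ is $B\bar h$, where $\bar h=(x+h_Y,0,h')$. Group each singular pair $(u_i,v_i)$ with its $2\kappa_i$ copies in $D$. Apply an independent Haar orthogonal matrix within each group, using the same matrix on the left and on the right. This defines orthogonal matrices $O_1,O_2$ with $O_1B=BO_2$.

In group $i$, the vector $O_2\bar h$ has a uniform direction and squared length $\chi^2_{1+2\kappa_i}$, independently across groups. It is also Gaussian on the block $\rho I$. Hence $O_2\bar h$ is Gaussian. By the invariance of $O$ and $H$,
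$$OM\ \overset{\rm law}{=}\ OO_1[\,B\bar h,\ BO_2^TH\,]=OB[\,O_2\bar h,\ H\,].$$
The columns on the right are exchangeable. Thus $A(G,D)$ is independent of $J$, and the rule misses $J$ with probability at least $3/4$.

Rounding changes $M$ by at most $s^{-5}\|H\|_F$ in Frobenius norm. Two normal laws with covariance $\delta^2I$ and means at distance $a$ have total variation distance at most $a/\delta$. Consequently, rounding changes the law of $(A,J)$ by at most $s^{-2}\sqrt{dn}\le1/s$. The required probability is at least $0.95(3/4-1/s)>1/2$. ∎

### C. PROOF OF THEOREM 4

Suppose that $c\le n/8$. Run the selector $\nu$ times independently, and let $\mathcal M$ contain the indices returned in more than half of the runs. Then $|\mathcal M|\le2c\le n/4$.

Fix an admissible $D$. Consider the test that, given access to $G$, generates the other ingredients of (6), computes $\mathcal M$, and accepts if $J\notin\mathcal M$. It needs one product to form $Bh$ and one for each query of the selector, so at most $r$ in total.

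On $G_\eta$ with $\eta$ small, Lemma 10 and Hoeffding's inequality bound its acceptance probability by
$$10e^{-\nu/16}+e^{-\nu/18}\le e^{-\nu/20}.$$
Since $N-r-\nu\ge20r\nu$, Lemma 8 bounds its acceptance probability on a Gaussian matrix by $e^{-\nu/80}\le s^{-10L}$.

Let $\phi(G,h_Y,D)$ be the acceptance probability conditional on $(G,h_Y)$. For Gaussian $G$, Lemma 11 now gives
$$\frac12<\mathbb E[\mathbf 1_{\mathcal E}\,\phi(G,h_Y,\hat D)]\le\sum_{D\text{ admissible}}\mathbb E\,\phi(G,h_Y,D)\le s^{7L}s^{-10L},$$
a contradiction. Hence $c>n/8\gtrsim\theta s$.

If $\theta s\ge K_0k^2$ and $K_0\ge2/\alpha$, then $n\ge k^2$. The last claim of Lemma 10 then gives the assertion for $\tau_k^2$. ∎

### D. PROOF OF THEOREM 6

The counts of products and columns follow from the description of the algorithm.

Put $f=\|A\|_F^2$ and $T=\|A-A_k\|_F^2$. Let $k'$ be the number of $i\le k$ with $\sigma_i^2\ge\epsilon T/(4k)$, and put $E=A-A_{k'}$. Then $\|E\|_F^2\le(1+\epsilon/4)T$. It suffices to prove that, with probability at least $0.95$,
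$$\|(I-CC^+)A_{k'}\|_F\le\tfrac\epsilon4\|E\|_F. \tag{10}$$
Indeed, (10), its version for rows, and the optimality of $U$ give
$$\|A-CUR\|_F\le\|A-CC^+A_{k'}R^+R\|_F\le(1+\epsilon/2)\|E\|_F\le(1+\epsilon)\sqrt T .$$
We may assume $k'\ge1$. Let $V$ contain the top $k'$ right singular vectors, with rows $v_j^T$.

*Choice of $\mu$.* By Chebyshev's inequality, $f/2\le\hat f\le2f$ with probability at least $0.99$. Condition on this event. Some $\mu$ in Step 3 is then within a constant factor of $\max\{f/b^3,T/k\}$. Fix it, and put
$$\ell_j=[A^TA(A^TA+\mu I)^{-1}]_{jj},\qquad\ell=\sum_j\ell_j,\qquad\lambda=1+\mu/\sigma_{k'}^2 .$$
We have $\|v_j\|^2\le\lambda\ell_j$ and $\ell\le\min\{k+T/\mu,f/\mu\}$. Since $T/\sigma_{k'}^2\le4k/\epsilon$ and $f/\sigma_{k'}^2\le s+4k/\epsilon$,
$$\beta:=\lambda\ell\lesssim k+\frac{\min\{k\mu,f\}}{\sigma_{k'}^2}\lesssim k+s\min\{1,k/b^3\}. \tag{11}$$

*Accuracy of CG.* Fewer than $b$ eigenvalues of $A^TA$ exceed $f/b$. For each such eigenvalue $a$, take the factor $(a-y)/(a+\mu)$. Multiply these by the degree-$i$ Chebyshev polynomial for $[0,f/b]$, normalized to equal 1 at $y=-\mu$. Because $1+f/(b\mu)\le3b^2$, the product has modulus at most $2e^{-i/b}$ on the spectrum of $A^TA$.

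CG minimizes the error in the $(A^TA+\mu I)$-norm over such polynomials. Passing to the Euclidean norm costs at most $\sqrt{1+f/\mu}\le2b^{3/2}$. So $O(b\log s)$ steps give relative Euclidean error at most $\zeta$, for any prescribed inverse power $\zeta$ of $s$.

*Accuracy of the scores.* The exact solutions in Step 4 are centered normal vectors with covariance $A^TA(A^TA+\mu I)^{-1}$. With $l$ probes, their average squared $j$th entry has the law $\ell_j\chi_l^2/l$.

Let $\mathcal B=\{j:\hat\ell_j<\ell_j/16\}$. For $j\in\mathcal B$, either that average is below $\ell_j/4$, or the average squared CG error in entry $j$ exceeds $\ell_j/16$. Hence
$$\mathbb E\sum_{j\in\mathcal B}\ell_j\le(e^{-l/16}+16\zeta^2)\ell,\qquad\mathbb E\sum_j\hat\ell_j\le4\ell .$$
Put $\epsilon_1=10^{-5}\epsilon^2$. Since $\beta\lesssim s$, suitable constants in Step 4 and Markov's inequality ensure that, with probability at least $0.98$,
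$$\sum_{j\in\mathcal B}\|v_j\|^2\le\epsilon_1,\qquad p_j\gtrsim\ell_j/\ell\ge\|v_j\|^2/\beta\quad(j\notin\mathcal B). \tag{12}$$

*Sampling.* Condition on scores satisfying (12). We follow the argument of [3]. Let $\Omega$ be the sum of $e_je_j^T/(c_0p_j)$ over the draws $j\notin\mathcal B$ made for this $\mu$. The matrix $V^T\Omega V$ has mean at least $(1-\epsilon_1)I$, and its summands have norm $O(\beta/c_0)$. By (11) and Lemma 3(e), $V^T\Omega V\succeq I/2$ with probability at least $0.99$.

Since $EV=0$, separating the mean and the variance gives
$$\mathbb E\|E\Omega V\|_F^2\le\Big\|\sum_{j\in\mathcal B}E^{(j)}v_j^T\Big\|_F^2+O(\beta/c_0)\|E\|_F^2\le2\epsilon_1\|E\|_F^2 .$$
Thus $\|E\Omega V\|_F^2\le200\epsilon_1\|E\|_F^2$ with probability at least $0.99$. The columns of
$$A\Omega V(V^T\Omega V)^{-1}V^T=A_{k'}+E\Omega V(V^T\Omega V)^{-1}V^T$$
lie in the range of $C$. The square of the left side of (10) is therefore at most $800\epsilon_1\|E\|_F^2$. The failure probabilities sum to $0.05$, which proves (10). ∎

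### E. PROOF OF THEOREM 7

For large $K$, Theorem 4 applies with $\theta=1$ and gives $c\gtrsim s$.

For the upper bound, let $\hat\ell_j$ be the average of $(A^Tg)_j^2$ over $O(\log s)$ Gaussian vectors. Draw $c_0=O(s)$ columns with $p_j\propto\hat\ell_j$. The preceding argument gives (12) with
$$\ell_j=\|A^{(j)}\|^2,\qquad\lambda=\sigma_{k'}^{-2},\qquad\zeta=0,\qquad\beta=f/\sigma_{k'}^2\lesssim s .$$

As in [1], we replace Lemma 3(e) by a second-moment estimate. With $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_{k'})$, Cauchy–Schwarz gives
$$\|v_j\|^4\le\|\Sigma v_j\|^2\|\Sigma^{-1}v_j\|^2\le\ell_j\|\Sigma^{-1}v_j\|^2 .$$
Consequently,
$$\mathbb E\|V^T\Omega V-\mathbb E[V^T\Omega V]\|_F^2\lesssim\frac f{c_0}\sum_{i\le k'}\sigma_i^{-2}\le\frac{\tau_k^2(A)+4k^2/\epsilon}{c_0}\lesssim\frac s{c_0}.$$
When $c_0$ is a large enough multiple of $s$, Markov's inequality gives $V^T\Omega V\succeq I/2$ with probability at least $0.99$. The rest of the proof of (10) is unchanged, and (10) implies (1). ∎
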